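# Sharp Maximum Load for Heavily Loaded Repeated Balls-into-Bins on Tori and Other Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated balls-into-bins process on a connected regular graph with $n$ vertices and $m$ balls, every non-empty vertex sends one ball to a random neighbor in each round. We determine the leading constant of the stationary maximum load in two settings. In both, the load is with high probability
$$(1+R+o(1))\cdot\frac mn\log n,$$
where $R$ is the probability that simple random walk returns to its starting point, measured locally in the graph.

- On uniformly recurrent graphs of bounded degree, such as the ring and the two-dimensional torus, the constant is $2$ whenever $m/n\to\infty$.
- On uniformly transient graphs that satisfy two conditions on the Green function, the constant is $1+R<2$ whenever $m\ge n\log^{200}n$. It equals $1.3405\ldots$ on the three-dimensional torus, $d/(d-1)$ on $d$-regular expanders of growing girth, and $1$ on the hypercube.

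## 1 Introduction

The *repeated balls-into-bins* (RBB) process of Becchetti, Clementi, Natale, Pasquale and Posta [2] models parallel random walks in a network whose nodes forward one token per round. Its maximum load is the buffer size that the nodes need. On the complete graph, [2] proved a logarithmic bound for $m=n$. Los and Sauerwald [11] then showed that the order is $\Theta(m/n\cdot\log n)$ for $n\le m\le\mathrm{poly}(n)$.

Both papers ask what happens on other graphs, and [2] conjectures a logarithmic bound on all regular graphs. The bound quoted there is $O(\sqrt t)$ after $t$ rounds [3]. The obstacle is that one must know where the empty vertices are, and not only how many there are.

We ask how the maximum load depends on the graph. With exponential service times it does not depend on the graph at all, since the stationary distribution is then uniform on all configurations. With synchronous rounds the dependence appears in the leading constant, and it is governed by recurrence.

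**Our Results.** All results concern the stationary distribution. For uniformly recurrent graphs of bounded degree and $m/n\to\infty$, the constant is $2$ (Theorem 4.3). No regular graph has a larger constant (Corollary 3.4).

For transient graphs satisfying (T1) and (T2) of Section 2, and $m\ge n\log^{200}n$, the constant is at most $1+R$. It equals $1+R$ if (T3) also holds (Theorem 6.3). On tori, these results give one plus Pólya's return probability in every dimension.

| Graph | Maximum load divided by $\frac mn\log n$ | Range |
|---|---|---|
| Ring, two-dimensional torus | $2$ | $m/n\to\infty$ |
| Three-dimensional torus | $1.3405\ldots$ | $m\ge n\log^{200}n$ |
| Four-dimensional torus | $1.1932\ldots$ | $m\ge n\log^{200}n$ |
| $d$-regular expanders, $d\ge3$ fixed, girth $\to\infty$ | $d/(d-1)$ | $m\ge n\log^{200}n$ |
| Hypercube, complete graph | $1$ | $m\ge n\log^{200}n$ |

We know of no earlier determination of this constant on a sparse graph.

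**Intuition and Techniques.** A vertex is empty in a fraction $\varepsilon\approx n/(2m)$ of the rounds. Let $g=1/(1-R)$. Each ball at $v$ will leave $v$ another $g$ times on average. While $v$ is non-empty, the expected number of future departures from $v$ behaves like a random walk with drift $-\varepsilon$ and variance $2g-1$. Its largest value over $n$ vertices should therefore be $(2g-1)\log n/(2\varepsilon)$. Dividing by $g$ gives the formula.

This calculation assumes that vertices far from $v$ keep their usual idle rate, even during an event of probability $1/n$. On transient graphs we prove this. We first bound the idle time over long intervals, and then pass to short intervals using convexity in the square root of time.

On recurrent graphs the assumption cannot be expected to hold. There we plant balls near a vertex at an exactly known cost, and show that collecting them on one vertex costs almost nothing more.

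**Further Related Work.** Cancrini and Posta [5] proved propagation of chaos on the complete graph. Our Lemma 3.2 is a unit-service counterpart of the arrival theorem for product-form networks [10, 12]. That lemma and the upper bounds in Lemma 3.3 and Corollary 3.4 serve as tools. We prove them for completeness and claim no novelty for them. Our contribution is Theorems 4.3 and 6.3.

We borrow several other ideas:

- a quadratic potential for counting empty bins, and a comparison with an idealized queue [11];
- the stack representation [8];
- the view of idle time as the solution of a reflection problem [9];
- the use of scaling to obtain regularity in time [4];
- Lindeberg replacement for smoothed maxima [6, 7].

**Organization.** Section 2 contains the definitions and Section 3 the tools valid on all regular graphs. Section 4 treats recurrent graphs. Sections 5 and 6 treat transient graphs, and Section 7 lists open problems. The appendix contains the Gaussian tools.

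## 2 Notation and Definitions

Graphs are simple, connected and $d$-regular with $d\ge2$. Let $P$ be the transition matrix of simple random walk $Z_0,Z_1,\ldots$, and let $t_{\rm hit}$ be its largest expected hitting time. Put
$$L=\mathrm{Id}-P,\qquad \Gamma=\mathrm{Id}-P^2\preceq2L,\qquad \rho=m/n,\qquad \ell=\log n.$$
The unit vector at $v$ is $\mathbf 1_v$. The term *w.h.p.* means with probability $1-o(1)$ as $n\to\infty$. We ignore the rounding of large times to integers.

> **RBB process.** In round $t$, every vertex $u$ draws an independent uniform neighbor, called its *route*. If $x_u^t>0$, then $u$ sends one ball along this route.

Let $e_u^t$ indicate that $x_u^t=0$, and let $I^t=\sum_{s<t}e^s$ be the vector of *idle times*. Then
$$x^t=x^0+LI^t+M^t,\tag{1}$$
where the martingale $M^t$ counts arrivals minus their conditional expectations. We write $I[s,t]$ and $M[s,t]$ for increments.

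### 2.1 Recurrent and Transient Graphs

The truncated Green function is the matrix $g_r=\sum_{j<r}P^j$. It satisfies $Lg_r=\mathrm{Id}-P^r$ and $g_r(u,v)\le g_r(v,v)$.

A sequence of graphs is *uniformly recurrent* if
$$\lim_{r\to\infty}\liminf_{n\to\infty}\min_v g_r(v,v)=\infty.$$
In this case we put $R=1$.

For transient graphs we use the following conditions. Here $C_0$ and $g\ge1$ are constants, and $o_r(1)$ tends to zero when first $n\to\infty$ and then $r\to\infty$, uniformly over vertices.

- **(T1)** $t_{\rm hit}\le C_0n$, and $P^j(u,w)\le C_0(j^{-3/2}+1/n)$ for all $u,w$ and $j\ge1$.
- **(T2)** $g_r(v,v)=g+o_r(1)$ for all $v$. We put $R=1-1/g$.
- **(T3)** $g_r(w,v)\le g\cdot\frac{2g-1}{2g+1}+o_r(1)$ for all $w\ne v$.

Condition (T3) holds if $g_r(w,v)\le g-1+o_r(1)$. This is the case for tori of fixed dimension at least three, for hypercubes and complete graphs, and for fixed-degree expanders of growing girth. By an expander we mean that all eigenvalues other than $\pm1$ are bounded away from $1$ in absolute value. Standard random walk estimates give (T1) and (T2) for these families.

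### 2.2 Two Couplings

We can add an *extra ball* that moves only when it is alone at its vertex. It does not affect the other balls, and all balls together form an RBB process. Each of its departures from $v$ lowers the idle time of $v$ by one.

**Lemma 2.1.** *Fix $v$ and $T$. Let $D_w$ count the departures from $v$, during $T$ rounds, of an extra ball started at $w$. Given the trajectory of the other balls, we have the stochastic inequalities*
$$D_w\preceq D_v\preceq D_w+Y.$$
*Here $Y$ is independent of $D_w$, and is zero or geometric with mean at most $2t_{\rm hit}/n$.*

*Proof.* Sample the path of the extra ball in advance. A ball that is moved forward along its path never falls behind the original one. For the first inequality, move the ball from $w$ to its first visit to $v$. For the second, move the ball from $v$ to its first visit to $w$. The number $Y$ of skipped departures from $v$ is geometric, and its mean is the commute time between $v$ and $w$ divided by $n$. ∎

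In the *stack representation*, each vertex has an i.i.d. list of neighbors and uses the next entry whenever it sends a ball. Let $N^t=t-I^t$ count the entries used. A *partial round* moves one ball from each vertex of some set of non-empty vertices.

**Lemma 2.2.** *Suppose that $k$ partial rounds, using $S_u$ entries at each $u$, turn a configuration $z$ into $y$. Run RBB from $z$ with the original stacks, and from $y$ with the remaining stacks. Then $0\le S\le k$ and, for all $t$,*
$$N_z^t\le S+N_y^t\le N_z^t+k.$$

*Proof.* One round maps the vector $N$ of used entries to $\mathcal R(N)=\min\{N+1,\ z+\mathrm{arrivals}(N)\}$. This map is monotone. Induction gives $0\le S\le\mathcal R^k(0)$. Now apply $\mathcal R^t$. ∎

## 3 Planted Balls and Empty Bins

**Lemma 3.1.** *For $m\ge2$, the process has a unique stationary distribution $\pi_m$.*

*Proof.* Fix a vertex $a$ with distinct neighbors $b$ and $c$. From any configuration, the balls can be routed to $\{a,b\}$. Suppose that $x_a\ge1$ and $x_b\ge2$. Use the routes $a\to c$, $b\to a$ in one round, and $a\to b$, $b\to a$, $c\to a$ in the next. This transfers one ball from $b$ to $a$. If $a$ or $b$ is empty, one round along the edge $ab$ puts a ball there. Hence the configuration $x^*=(m-1)\mathbf 1_a+\mathbf 1_b$ can be reached from every configuration. ∎

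By (1), the vector of stationary probabilities of being empty lies in the kernel of $L$. So this probability has the same value $\varepsilon=\varepsilon_m$ at all vertices. Put $\lambda_m=1-\varepsilon_m$. The extra ball couples $\pi_m$ above $\pi_{m-1}$, so $\lambda_m$ is non-decreasing.

We now let the non-empty vertices send their balls one at a time, in the order of a list. The list for the next round is written as follows. When $u$ sends a ball to $w$, first append $u$ if it is still non-empty. Then append $w$ if it was empty before receiving this ball.

Every vertex that is non-empty at the end of the round is appended exactly once. The configurations at the ends of rounds still form the RBB process. Fix a stationary distribution for the pair consisting of the configuration and the list. The *view* of a move is the configuration of the other $m-1$ balls while the moving ball is in transit.

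**Lemma 3.2.** *Let $m\ge3$. Conditional on $v$ being non-empty at the start of a round, the view of its move has distribution $\pi_{m-1}$.*

*Proof.* Let $\mu_v(\xi)$ be the probability that $v$ moves and has view $\xi$. Let $\mathsf K$ be the RBB kernel with $m-1$ balls. Each move of $v$ was scheduled by one move of the previous round, say with view $\xi$. There are two cases.

*Case 1: the earlier move was made by $v$, and $\xi_v\ge1$.* Before the next view of $v$, every other non-empty vertex of $\xi$ moves once. Also, the ball in transit is delivered to a random neighbor of $v$, and a further ball is taken from $v$. The net effect on $\xi$ is one step of $\mathsf K$.

*Case 2: the earlier move went from some $u$ to $v$, and $\xi_v=0$.* Before the view of $v$, every non-empty vertex of $\xi$ moves once. The ball delivered to $v$ is then taken away again. The net effect is again one step of $\mathsf K$.

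Therefore
$$\mu_v=\Big(\mathbf 1_{\{\xi_v\ge1\}}\,\mu_v+\mathbf 1_{\{\xi_v=0\}}\sum_uP(v,u)\mu_u\Big)\mathsf K.$$
Iterating gives $\mu_v\le\sum_w\mu_w\mathsf K^t$ for every $t$. Hence $\mu_v$ vanishes outside the support of $\pi_{m-1}$.

On that support, $\mu_v(\xi)/\pi_{m-1}(\xi)$ is harmonic for the following chain on pairs $(\xi,v)$. First $\xi$ makes one time-reversed step. Then $v$ makes a random walk step if it is empty in the new configuration.

Take $x^*$ from Lemma 3.1, with $m-1$ balls. The two rounds described there lead from $x^*$ back to $x^*$. Along this cycle $a$ is never empty, and every other vertex is empty at least once. By going around the cycle repeatedly, the chain can reach $(x^*,a)$ from every state. Thus the harmonic function is constant. ∎

**Lemma 3.3 (Planting).** *Let $m\ge2$ and $k\ge1$, and fix $v$. Take $z\sim\pi_{m+k}$ with independent stacks. After adding independent randomness, there is an event of probability at least $\lambda_m^k$ on which $k$ partial rounds turn $z$ into $x+k\mathbf 1_v$. Conditional on this event, $x\sim\pi_m$, and the remaining stacks are i.i.d. and independent of $x$.*

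*Moreover, $\pi_m(x_v\ge k)\le\lambda_m^k$ for $k\le m-2$.*

*Proof.* Sample the list given the configuration. If $v$ is empty, declare failure. Otherwise perform the moves that precede $v$, and set aside one ball at $v$. By Lemma 3.2, the other balls are now stationary. Repeat this $k$ times. The probability of success is $\lambda_{m+k}\cdots\lambda_{m+1}$.

If $x_v\ge k$, then the view of $v$ has at least $k-1$ balls at $v$. So $\pi_m(x_v\ge k)\le\lambda_m\pi_{m-1}(x_v\ge k-1)$, and the last claim follows. ∎

**Corollary 3.4.** *If $\rho\to\infty$, then $\varepsilon=(1+o(1))/(2\rho)$, and w.h.p. $\max_vx_v\le(2+o(1))\rho\ell$ under $\pi_m$.*

*Proof.* Let $L^+$ be the pseudoinverse of $L$. The potential $\langle x,L^+x\rangle$ has zero expected change. Since $\langle x,e\rangle=0$, equation (1) gives
$$2\rho\varepsilon n=\mathbf E\langle e,Le\rangle+(1-\varepsilon)\operatorname{tr}(L^+\Gamma).$$
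Here $\operatorname{tr}(L^+\Gamma)=n-2$ and $0\le\mathbf E\langle e,Le\rangle\le\varepsilon n$. This gives the estimate for $\varepsilon$. The bound on the load follows from Lemma 3.3 and a union bound. ∎

## 4 Maximum Load on Recurrent Graphs for $m=\omega(n)$

In this section the graphs are uniformly recurrent, the degree is bounded, and $\rho\to\infty$.

### 4.1 Collecting the Balls on One Vertex

Fix a small $\delta>0$. Choose a constant $r$ with $g_r(v,v)\ge1/\delta$ for all $v$. Put
$$k=\lfloor(1-\delta)\ell/\varepsilon\rfloor,\qquad \kappa=\frac{k}{\min(\rho,\ell)^{1/4}},\qquad \gamma=\eta\varepsilon,\qquad T=\frac{9d^{r+1}k}{\gamma}.$$
The constant $\eta>0$ is so small that $d^2\gamma^2T\le\delta\ell/2$. Finally, choose a constant $r'\ge r+2$ such that $\varepsilon T/g_{r'}(v,v)\le\delta^2k$ for all $v$. Implicit constants in this section may depend on these choices. Note that $\kappa=o(k)$, and that $\sqrt T$, $\gamma k$ and $1/\varepsilon$ are all $o(\kappa)$.

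Let $\Xi_u(j)$ be the vector counting the first $j$ stack entries of $u$, minus $jP(u,\cdot)$. Call $v$ *$a$-steered* if
$$\big\|\Xi_u(j)-\gamma j\,\mathbf 1_{\{u\sim v\}}(\mathbf 1_v-P(u,\cdot))\big\|_\infty\le a\kappa$$
for all $u$ within distance $r'+1$ of $v$ and all $j\le N_u^T$. In words, the neighbors of $v$ favor $v$ slightly.

**Lemma 4.1.** *Suppose that $v$ is $7$-steered and $\max_u x_u^0\le3k$. Let $u\ne v$. If $u$ is within distance $r'$ of $v$, then $x_u^T\le x_u^0+O(\kappa)$. If it is within distance $r$, then $x_u^T=O(\kappa)$.*

*Proof.* For such $u$ and $t\le T$,
$$x_u^t=x_u^0+I_u^t-(PI^t)_u-\gamma\sum_{w\sim v}N_w^tP(w,u)+O(\kappa).$$
Hence the load of $u$ grows by at most $O(\kappa)$ during any period in which $u$ is non-empty. This proves the first claim. For the second, it suffices to show that $I_u^T>0$.

Since $x_u^T\ge0$, we have
$$I_u^T\ge(PI^T)_u+\gamma\sum_{w\sim v}N_w^TP(w,u)-4k.$$
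Let $w$ be the neighbor of $v$ on a shortest path to $u$, and let $w'\ne v$ be a neighbor of $w$. As $I_w^T+N_w^T=T$, we obtain $I_{w'}^T\ge\gamma T/d-4k$. Apply the inequality along the path from $w'$ through $w$ to $u$. This path avoids $v$ and has length at most $r$. We get $I_u^T\ge\gamma T/d^{r+1}-8k>0$. ∎

### 4.2 Counting Planted Configurations

Let $x^0\sim\pi_m$. Let $y^t$ be the process started from $x^0+k\mathbf 1_v$. Define $\mathcal B_v$ as the event that, in the process $y$:

- $v$ is $1$-steered and $\max_uy_u^0\le3k$;
- $y_v^T\ge(1-2\delta)k$;
- at most $1/\delta$ vertices have load at least $(1-7\delta)k$ at time $T$.

**Lemma 4.2.** *We have $\sum_v\mathbf{Pr}[\mathcal B_v]\le n^{1-\delta+o(1)}$.*

*Proof.* Let $z$ be a stationary process with $m+k$ balls. Call its stacks *smooth* if every $\Xi_u$ changes by at most $\kappa$, in maximum norm, over any $k$ consecutive entries among the first $T+k$. We have $\kappa^2/k=\Omega(\ell\sqrt\rho)$, which is much larger than $\log(nT)$. By Hoeffding's inequality, the stacks are smooth with probability at least $1-n^{-5}$.

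Put $h_w=g_r\mathbf 1_w/g_r(w,w)$. Then $0\le h_w\le1$ and $h_w(w)=1$. The positive and negative parts of $Lh_w$ each have mass at most $\delta$. Call $w$ *marked* if it is $4$-steered in $z$ and $\langle h_w,z^T\rangle\ge(1-4\delta)k$.

Realize $y$ on the planting event for $v$ from Lemma 3.3, and suppose that the stacks are smooth. Lemma 2.2 gives two facts:

- a vertex that is $a$-steered in one of $y,z$ is $(a+3)$-steered in the other;
- $|\langle h_w,y^T-z^T\rangle|\le\delta k+O(\kappa)\le2\delta k$ for every $w$.

Now suppose that $\mathcal B_v$ holds. Then $v$ is marked. Every marked $w$ is $7$-steered in $y$ and satisfies $\langle h_w,y^T\rangle\ge(1-6\delta)k$. By Lemma 4.1, it has $y_w^T\ge(1-7\delta)k$. So at most $1/\delta$ vertices are marked.

The set of marked vertices depends only on $z$. Therefore
$$\lambda_m^k\sum_v\mathbf{Pr}[\mathcal B_v]\le\sum_v\mathbf{Pr}\big[v\text{ is marked, and at most }1/\delta\text{ vertices are}\big]+n^{-4}\le\frac1\delta+n^{-4}.$$
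The claim follows because $\lambda_m^k=n^{-1+\delta+o(1)}$. ∎

### 4.3 Completing the Proof

**Theorem 4.3.** *Consider uniformly recurrent regular graphs of bounded degree, and let $m/n\to\infty$. Under $\pi_m$, w.h.p.*
$$\max_vx_v=(2+o(1))\cdot\frac mn\log n.$$

*Proof.* The upper bound is Corollary 3.4. For the lower bound, let $\mathcal A$ be the event $\max_ux_u^T<(1-8\delta)k$.

Define a measure $Q_v$ by replacing each route of each neighbor of $v$, during the first $T$ rounds, by $v$ with probability $\gamma$. Its density $\Lambda_v$ satisfies
$$\mathbf E\Lambda_v^2=(1+\gamma^2(d-1))^{dT}\le n^{\delta/2}.$$
Two such densities are independent unless their vertices share a neighbor. Hence their average tends to $1$ in $L^2$, and
$$\mathbf{Pr}[\mathcal A]=\frac1n\sum_vQ_v(\mathcal A)+o(1).\tag{2}$$

Under $Q_v$, obtain $y$ from $x$ by adding $k$ extra balls at $v$. The vertex $v$ is w.h.p. $1$-steered in $y$, because $\sqrt T=o(\kappa)$. By Lemma 3.3, w.h.p. $x^0$ is at most $2k$ everywhere and at most $\kappa$ within distance $r'$ of $v$.

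By Lemma 2.1, redirecting a ball to $v$ cannot increase the expected future idle time of $v$. Backward induction over the rounds gives $\mathbf E_{Q_v}I_v^T\le\varepsilon T$ in the process $x$. This also bounds the expected number of departures of extra balls from $v$.

Let $h'=g_{r'}\mathbf 1_v/g_{r'}(v,v)$. When an extra ball leaves $v$, its expected value of $h'$ falls by at most $1/g_{r'}(v,v)$. Other moves do not lower this expectation. So the sum of $1-h'$ over the extra balls at time $T$ has mean at most $\delta^2k$. With probability at least $1-\delta$, we thus have $\langle h',y^T\rangle\ge(1-\delta)k$. The first claim of Lemma 4.1 then yields $y_v^T\ge(1-2\delta)k$.

On $\mathcal A$, a vertex needs $\delta k$ extra balls to have load $(1-7\delta)k$ in $y^T$. At most $1/\delta$ vertices can have that many. Altogether,
$$Q_v(\mathcal A)\le Q_v(\mathcal B_v)+\delta+o(1).$$
By Cauchy–Schwarz and Lemma 4.2, the average of $Q_v(\mathcal B_v)$ is at most $n^{-\delta/4+o(1)}$. Hence (2) gives $\mathbf{Pr}[\mathcal A]\le\delta+o(1)$. Since $x^T\sim\pi_m$ and $\delta$ is arbitrary, the theorem follows. ∎

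## 5 Idle Time on Transient Graphs

From now on we assume (T1), (T2) and $\rho\ge\ell^{200}$. The process is stationary and indexed by all integers. Constants $c,C$ depend only on $C_0$ and $g$. We measure loads and times in the units
$$U=\ell/\varepsilon=(2+o(1))\rho\ell,\qquad \Theta=\ell/\varepsilon^2,$$
so that $\varepsilon\Theta=U$.

We often use the following consequence of Freedman's inequality. On polylogarithmically many given intervals, each of length at least $\ell$, w.h.p. every coordinate of $M$ oscillates by at most $C\sqrt{b\ell}$ on each interval of length $b$.

### 5.1 A First Concentration Bound

**Lemma 5.1.** *For all $v$ and $t$, and $|\theta|\le c$,*
$$\mathbf E\,e^{\theta(I_v^t-\varepsilon t)}\le e^{C\theta^2t}.$$

*Proof.* Let $\Phi_t=\mathbf E e^{\theta I_v^t}$. Condition on $x_v^0\ge1$. By Lemma 3.2, a partial round that does not involve $v$ leads to $\xi+\mathbf 1_v$, where $\xi\sim\pi_{m-1}$. By Lemma 2.2, the idle time of $v$ starting from $x^0$ is at least its idle time starting from $\xi+\mathbf 1_v$.

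We can also obtain $\pi_m$ by adding a ball to $\xi$ at a suitable random vertex. Lemma 2.1 compares these two placements. It follows that $I_v^t$, conditioned on $x_v^0\ge1$, stochastically dominates an unconditioned copy minus an independent geometric variable of bounded mean.

Consequently, $\mathbf E[e_v^0e^{\theta I_v^t}]/\Phi_t$ is at most $\varepsilon+C\theta$ if $\theta>0$, and at least $\varepsilon-C|\theta|$ if $\theta<0$. Stationarity gives
$$\Phi_{t-1}=\Phi_t-(1-e^{-\theta})\,\mathbf E[e_v^0e^{\theta I_v^t}].$$
For both signs, $\log\Phi_t-\log\Phi_{t-1}\le\theta\varepsilon+C\theta^2$. ∎

In particular, for polylogarithmically many given intervals of lengths $t\ge C\ell$, w.h.p.
$$\max_w|I_w[s,s+t]-\varepsilon t|\le C\sqrt{t\ell}.\tag{3}$$
At $t=\Theta$, this error has the same order as the main term. We need a smaller error, but only at most vertices.

### 5.2 A Variational Formula

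Divide $[0,t]$ into $\ell^{22}$ equal parts. Consider a random walk from $w$. A *schedule* consists of a stopping time $\tau\le\ell^9$ and grid times $t\ge t_1\ge\cdots\ge t_\tau\ge0$. Each $t_{i+1}$ must be determined by $Z_0,\ldots,Z_i$. Define
$$\mathcal I_w(t;M)=\max_{\text{schedules}}\ \mathbf E_Z\sum_{i<\tau}-(x^0+M^{t_{i+1}})_{Z_i},$$
where $\mathbf E_Z$ averages only over the walk.

**Lemma 5.2.** *If $t/\Theta$ is a positive constant, then w.h.p. $\max_w|I_w^t-\mathcal I_w(t;M)|\le\rho$.*

*Proof.* For $t'\le t$, equation (1) gives
$$I_w^t\ge-(x^0+M^{t'})_w+(PI^{t'})_w.$$
Iterating proves $I_w^t\ge\mathcal I_w(t;M)$.

If $t'$ is the last time up to $t$ at which $w$ is empty, this inequality is tight up to $1$. If there is no such time, then $I_w^t=0$. So consider the rule that always chooses the last empty time, and stops if there is none. Rounding these times to the grid costs $O(\rho\ell^{-10})$ per step. Also, $\max_w I^t_w=O(U)$ by (3). It remains to show that, w.h.p., a walk from any vertex stops within $\ell^9$ steps, except with walk probability $o(1/\ell)$.

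Cut $[0,t]$ into $O(\ell^3)$ blocks of length $\rho^2/\ell^2$. W.h.p., the configuration $x$ at the start of every block satisfies
$$\max_wx_w\le CU,\qquad \max_w\mathbf E_xI_w^\Theta\le CU.$$
The first bound follows from Lemma 3.3. The second follows from Lemma 5.1 with $\theta=\varepsilon$, using the inequalities of Jensen and Markov.

Put $\bar P=g_{\ell^2}/\ell^2$. We claim that $\bar Px\ge c\rho$ everywhere. The arrivals at a vertex during $b$ rounds are dominated by $\mathrm{Bin}(bd,1/d)$. Hence
$$\mathbf E_x I_w[s,s+b]\ge c\sqrt b-\mathbf E_xx_w^s.$$
Moreover, (1) gives $\|\bar P(\mathbf E_xx^s-x)\|_\infty\le CU/\ell^2$ for $s\le\Theta$. Average over consecutive intervals of length $b$ in $[0,\Theta]$, and apply $\bar P$. This yields
$$\bar Px\ge c\sqrt b-C\varepsilon b-o(\rho).$$
Taking $b$ to be a small constant times $\rho^2$ proves the claim.

Since all loads are at most $CU$, a walk of length $\ell^2$ meets a vertex of load at least $c\rho/2$ with probability $\Omega(1/\ell)$. A walk of length $\ell^5$ therefore meets one except with probability $e^{-\Omega(\ell^2)}$. By (1) and (3), loads change by only $O(\rho/\sqrt\ell)$ within a block. Such a vertex stays non-empty throughout the block, and so forces the rule to leave that block. The total number of steps is $O(\ell^8)$, except with the required probability. ∎

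### 5.3 Idle Time Far from a Given Vertex

**Lemma 5.3.** *Fix a small $\delta>0$. For every sufficiently large constant $r$ and every constant $A$, the following holds w.h.p. The errors*
$$E_w=\sup_{0\le t\le A\Theta}\big(|I_w[-t,0]-\varepsilon t|-\delta\varepsilon t\big)_+$$
*satisfy $(P^rE)_v\le3\delta U$ for all $v$.*

*Proof.* Put $a_0=C/\delta^2$. By (3) and the monotonicity of idle time, the range $t\ge a_0\Theta$ contributes nothing. Shift time so that the remaining intervals end at $K\Theta$, where $K\ge a_0^2$ is a large constant. We will use only a constant number of times $t$.

Let $B$ be Brownian motion with covariance $\Gamma$ per unit time. Condition on $x^0$ and put
$$j_w(t)=\mathbf E\,\mathcal I_w(t;B).$$

*Step 1: concentration.* Fix a schedule. The coefficient of the noise added at a given time is $-f$, where $f$ is the expected occupation measure of a walk stopped within $\ell^9$ steps. Suppose that the walk starts from a non-negative measure $\mu$. Then $Lf$ is $\mu$ minus the measure of the stopping position. Thus
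$$\langle f,\Gamma f\rangle\le2\langle f,Lf\rangle\le2\langle\mu,g_{\ell^9}\mu\rangle.$$
By (T1), this is at most $C$ for $\mu=\mathbf 1_w$, and at most $Cr^{-1/2}$ for $\mu\le P^r(v,\cdot)$.

The first bound shows that $\mathcal I_w(t;B)$ has standard deviation at most $C\sqrt t=o(U)$. The second, applied separately to the two signs, shows that
$$F_v(t)=\sum_wP^r(v,w)\,|\mathcal I_w(t;B)-j_w(t)|$$
has Gaussian Lipschitz constant at most $C\sqrt t\,r^{-1/4}$. Hence, for $t\le K\Theta$, w.h.p.
$$\max_vF_v(t)\le C\sqrt K\,r^{-1/4}U.\tag{4}$$

*Step 2: the mean.* By (3) and Lemma 5.2, w.h.p. $|\mathcal I_w(t;M)-\varepsilon t|\le C\sqrt{t\ell}$ for all $w$. Lemma A.1 transfers this to $B$. Together with Step 1, it shows that w.h.p. $x^0$ satisfies
$$j_w(u^2\Theta)/U=u^2\pm Cu$$
for all $w$, at any fixed finite set of values $u\ge1$.

The left side is a *convex* function of $u$. Indeed, the grid scales with the time horizon, and $B(u^2\,\cdot)$ has the same law as $uB(\cdot)$. So the left side is an expected maximum of affine functions of $u$.

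Let $0<a\le a_0$. Compare the slope between $\sqrt{K-a}$ and $\sqrt K$ with the slopes of the adjacent chords that end at $\sqrt K\pm K^{1/4}$. Both of these slopes are $2\sqrt K\pm CK^{1/4}$. Convexity gives
$$j_w(K\Theta)-j_w((K-a)\Theta)=(1\pm CK^{-1/4})\,aU.\tag{5}$$

*Step 3: conclusion.* By Lemmas A.1 and 5.2, estimate (4) also holds with $I_w^t$ in place of $\mathcal I_w(t;B)$. Combining it with (5), for all $v$,
$$\sum_wP^r(v,w)\,\big|I_w[(K-a)\Theta,K\Theta]-aU\big|\le C\big(a_0K^{-1/4}+\sqrt K\,r^{-1/4}\big)U.$$
Sum this over the multiples $a\le a_0$ of $\delta$. Choose first $K$ and then $r$ so large that the sum is at most $\delta U$. By monotonicity, the intermediate times add an error of at most $\delta U$. ∎

## 6 Maximum Load on Transient Graphs for $m\ge n\log^{200}n$

Fix a small $\delta>0$, and take $r$ sufficiently large in terms of $\delta$. Let $A=Cr$ and $\sigma^2=2g-1$. We study the potential $W=g_rx^0$. Since $LW=x^0-P^rx^0$, it bounds the load from both sides:
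$$W_v-(PW)_v\ \le\ x_v^0\ \le\ \frac{W_v}{g_r(v,v)}.\tag{6}$$

### 6.1 Tracing the Potential Backwards

Let $X(t)=M[-t,0]$, and divide $[0,A\Theta]$ into $\ell^{22}$ equal parts. A *plan* consists of grid times $0\le t_1\le\cdots\le t_r$, where $t_{i+1}$ is determined by $Z_0,\ldots,Z_i$. For a walk from $v$, put
$$Y_v(X)=\max_{\text{plans}}\ \mathbf E_Z\Big[\sum_{i<r}X_{Z_i}(t_{i+1})-(1-\delta)\varepsilon t_r\Big].$$

**Lemma 6.1.** *W.h.p., $W_v\le Y_v(X)+4\delta U$ for all $v$.*

*Proof.* Let $t_0=0$, and let $-t_{i+1}$ be the last time up to $-t_i$ at which $Z_i$ is empty. By (3), every vertex is empty at some time in every subinterval of $[-A\Theta,0]$ of length $C\Theta$. So $t_r\le A\Theta$.

We have $I_{Z_i}[-t_{i+1},0]\le I_{Z_i}[-t_i,0]+1$. Hence (1) gives
$$x^0_{Z_i}\le X_{Z_i}(t_{i+1})+1+I_{Z_i}[-t_i,0]-(PI[-t_{i+1},0])_{Z_i}.$$
Sum over $i<r$ and average over the walk. The idle times telescope, leaving
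$$W_v\le r+\mathbf E_Z\Big[\sum_{i<r}X_{Z_i}(t_{i+1})-I_{Z_r}[-t_r,0]\Big].$$
Apply Lemma 5.3 to the last term. Rounding to the grid costs $o(U)$. ∎

### 6.2 The Gaussian Problem

Let $t_*=\sigma^2\Theta/2$ and $\zeta_v(X)=(g_rX(t_*))_v$. Note that $\varepsilon t_*=\sigma^2U/2$.

**Lemma 6.2.** *W.h.p., $\max_vY_v(X)\le(\sigma^2/2+C\delta)U$. If (T3) holds, then w.h.p. some vertex $v$ satisfies both*
$$\zeta_v(X)\ge(\sigma^2-C\delta)U\quad\text{and}\quad(PY(X))_v\le\Big(\frac{\sigma^2}2\Big(1-\frac1g\Big)+C\delta\Big)U.$$

*Proof.* By Lemma A.1, we may replace $X$ by $B$.

*The variance of a plan.* Fix a plan, with any starting distribution for the walk. For $t<t_r$, let $i(t)$ be the first index with $t_{i(t)+1}>t$. The coefficient of $dB(t)$ is
$$f_t=\mathbf E_Z\big[\mathbf 1_{\{t_r>t\}}\,g_{r-i(t)}\mathbf 1_{Z_{i(t)}}\big].$$
For $j\le r$, we have $\Gamma g_j=(\mathrm{Id}+P)(\mathrm{Id}-P^j)$, and so
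$$\langle g_j\mathbf 1_w,\Gamma g_j\mathbf 1_w\rangle\le2g_{r+1}(w,w)-1=\sigma^2+o_r(1).$$
By convexity, the variance of the plan's value is at most
$$(\sigma^2+o_r(1))\,\mathbf E_Zt_r.\tag{7}$$
The maximum of the noise term over all plans is at most $\mathbf E_Z\sum_{i<r}\sup_t|B_{Z_i}(t)|$. Its expectation is $O(\sqrt\Theta)=o(U)$.

*The upper bound.* Group the plans into a constant number of classes, defined by $(a-\delta)\Theta\le\mathbf E_Zt_r\le a\Theta$, where $a$ is a positive multiple of $\delta$. Apply (7), Gaussian concentration and a union bound over $v$. W.h.p., the noise term is at most $(1+\delta)\sigma\sqrt{2a}\,U$ throughout each class. Thus
$$\max_vY_v/U\le\max_a\big\{(1+\delta)\sigma\sqrt{2a}-(1-\delta)(a-\delta)\big\}\le\sigma^2/2+C\delta.$$

*Choosing the vertex.* The vector $\zeta$ has covariance matrix $t_*g_r\Gamma g_r$. By (T1) and (T2), its diagonal entries are $(\sigma^2+o_r(1))t_*$. Each row has $\ell^1$-norm at most $2r^2t_*$. We can therefore choose $n^{1-o(1)}$ vertices whose pairwise covariances are at most $t_*/\ell$. By Slepian's inequality and a union bound, w.h.p.
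$$\max_v\zeta_v=(\sigma^2+o_r(1))U.$$

For each $v$, Gaussian regression gives
$$B(t)=\alpha_v\min(t,t_*)\,\Gamma g_r\mathbf 1_v+B^v(t),\qquad \alpha_v=\frac{\zeta_v}{\operatorname{Var}\zeta_v},$$
where $B^v$ is independent of $\zeta_v$. Replacing $B$ by $B^v$ increases neither the variances in (7) nor the expected maximum of the noise term.

Start the walk from $P(v,\cdot)$. The same grouping of plans shows that
$$\max_{\text{plans}}\mathbf E_Z\Big[\sum_{i<r}B^v_{Z_i}(t_{i+1})-\delta\varepsilon t_r\Big]\le\delta U\tag{8}$$
fails with probability $O(n^{-c\delta^2})$, where $c$ does not depend on $r$. The independent event $\zeta_v\ge(\sigma^2-o_r(1))U$ has probability at most $n^{-1+o_r(1)}$. For large $r$, a union bound shows that w.h.p. (8) holds at the vertex $v$ maximizing $\zeta_v$. At this vertex, $\alpha_v=(2+o_r(1))\varepsilon/\sigma^2$.

*The drift term.* We have $\Gamma g_r\mathbf 1_v\le(\mathrm{Id}+P)\mathbf 1_v$. After removing (8), the remaining value of a plan is therefore at most
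$$\int_0^{t_*}\mathbf E_Z\big[\mathbf 1_{\{t_r>t\}}\,q(Z_{i(t)})\big]\,dt,$$
where
$$q(w)=\alpha_v\big(2g_{r+1}(w,v)-\mathbf 1_{\{w=v\}}\big)-(1-2\delta)\varepsilon.$$
For every $w$,
$$q(w)\le\varepsilon\big(g_{r+1}(w,v)/g+C\delta\big).$$
At $w=v$ this follows from (T2). At $w\ne v$ it follows from (T3), because
$$\frac4{\sigma^2}-\frac1g=\frac{2g+1}{g(2g-1)}.$$

The index $i(t)$ is a stopping time, and it is less than $r$ when $t_r>t$. Counting visits to $v$ gives
$$\mathbf E_Z\big[\mathbf 1_{\{t_r>t\}}\,g_{r+1}(Z_{i(t)},v)\big]\le(Pg_{2r})(v,v)=g-1+o_r(1).$$
So the integral is at most $\varepsilon t_*(1-1/g+C\delta)$. Adding (8) proves the bound on $(PY)_v$. ∎

### 6.3 Completing the Proof

**Theorem 6.3.** *Consider regular graphs satisfying (T1) and (T2), and let $m\ge n\log^{200}n$. Under $\pi_m$, w.h.p.*
$$\max_vx_v\le(1+R+o(1))\cdot\frac mn\log n.$$
*If (T3) also holds, then w.h.p.*
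$$\max_vx_v=(1+R+o(1))\cdot\frac mn\log n.$$

*Proof.* By (6) and Lemmas 6.1 and 6.2, every load is at most $(\sigma^2/(2g)+C\delta)U$.

Assume (T3), and take the vertex $v$ from Lemma 6.2. Apply $g_r$ to (1) on the interval $[-t_*,0]$, and discard the non-negative terms. By Lemma 5.3,
$$W_v\ge\zeta_v(X)-(P^rI[-t_*,0])_v\ge(\sigma^2/2-C\delta)U.$$
By Lemmas 6.1 and 6.2,
$$(PW)_v\le\Big(\frac{\sigma^2}2\Big(1-\frac1g\Big)+C\delta\Big)U.$$
Hence (6) gives $x_v^0\ge(\sigma^2/(2g)-C\delta)U$.

Finally, $\delta$ is arbitrary, $U=(2+o(1))\rho\ell$, and $\sigma^2/g=2-1/g=1+R$. ∎

## 7 Conclusions

For the graphs and densities in Theorems 4.3 and 6.3, the leading constant of the stationary maximum load is one plus the return probability. In particular, a heavily loaded ring needs buffers twice as large as a complete graph, although its vertices are empty asymptotically equally often.

Three questions remain open.

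- **Lower densities.** We expect Theorem 6.3 to hold whenever $m/n\to\infty$, but our Gaussian approximation needs polylogarithmic density. For bounded $m/n$ we have not determined the constant in either setting.
- **Graphs that violate (T3).** The cheapest fluctuation may then overload several nearby vertices together. We prove only the upper bound for such graphs.
- **Other starting configurations.** We have not determined how long the process takes to attain these constants from a worst-case start.

## References

1. R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.
2. L. Becchetti, A. Clementi, E. Natale, F. Pasquale and G. Posta. Self-stabilizing repeated balls-into-bins. *Distributed Computing* 32, 2019. arXiv:1501.04822.
3. L. Becchetti, A. Clementi, E. Natale, F. Pasquale and R. Silvestri. Plurality consensus in the gossip model. *SODA*, 2015.
4. P. Bénilan and M. G. Crandall. Regularizing effects of homogeneous evolution equations. In *Contributions to Analysis and Geometry*, 1981.
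5. N. Cancrini and G. Posta. Propagation of chaos for a balls into bins model. *Electronic Communications in Probability* 24, 2019.
6. S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability* 34, 2006.
7. V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41, 2013.
8. P. Diaconis and W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino* 49, 1991.
9. J. M. Harrison and M. I. Reiman. Reflected Brownian motion on an orthant. *Annals of Probability* 9, 1981.
10. S. S. Lavenberg and M. Reiser. Stationary state probabilities at arrival instants for closed queueing networks with multiple types of customers. *Journal of Applied Probability* 17, 1980.
11. D. Los and T. Sauerwald. Tight bounds for repeated balls-into-bins. arXiv:2203.12400, 2022.
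12. K. C. Sevcik and I. Mitrani. The distribution of queuing network states at input and output instants. *Journal of the ACM* 28, 1981.

## A Tools

We use two standard Gaussian facts [1]. First, a $b$-Lipschitz function of independent standard Gaussians deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2b^2)}$. Second, Slepian's inequality implies that $N$ jointly Gaussian standard variables with pairwise correlations at most $o(1)$ have maximum $(1+o(1))\sqrt{2\log N}$ w.h.p.

Let $H=O(\Theta)$. Call a function of the path $(M^t)_{0\le t\le H}$ *shallow* if, up to sign, it can be computed in at most $D=\ell^{23}$ layers of the following kind. Each new quantity is the maximum of at most $n^2$ terms. Each term is the sum of:

- a constant, which may depend on $x^0$;
- a linear form in earlier quantities, with absolute coefficients summing to at most $1$;
- a linear form in the path, with absolute coefficients summing to $O(1)$.

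Dynamic programming over the grid time and the number of remaining steps shows that $\mathcal I_w$ and $Y_v$ are shallow. Each statement transferred in Sections 5 and 6 is a bound on a single shallow function. That function is formed from these quantities and the $\zeta_v$ by a few averages, absolute values, maxima and minima.

**Lemma A.1.** *Under the assumptions of Section 5, let $F$ be shallow. For $x^0$ outside a set of probability $o(1)$, and for all $a$,*
$$\mathbf{Pr}[F(M)\le a-\rho\mid x^0]-o(1)\le\mathbf{Pr}[F(B)\le a\mid x^0]\le\mathbf{Pr}[F(M)\le a+\rho\mid x^0]+o(1).$$

*Proof.* Let $\widetilde M$ count all centered routes, including the unused routes of empty vertices. Its increments are i.i.d. with covariance $\Gamma$, and are independent of $x^0$.

By (3), w.h.p. every coordinate of the martingale $\widetilde M-M$ has predictable variation $O(U)$. Freedman's inequality bounds all coordinates by $O(\sqrt{U\ell})$ throughout $[0,H]$. The function $F$ is $O(D)$-Lipschitz in maximum norm. So w.h.p. $F(\widetilde M)-F(M)=o(\rho)$.

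Put $\beta=\rho/(\ell^2D)$, and replace every $\max_i a_i$ by $\beta\log\sum_i e^{a_i/\beta}$. The resulting function $F_\beta$ differs from $F$ by at most $2\beta\ell D=o(\rho)$. As multilinear forms in maximum norm, the first three derivatives of a smoothed maximum are bounded by $1$, $O(1/\beta)$ and $O(1/\beta^2)$. By induction over the layers, those of $F_\beta$ are $O(D)$, $O(D^3/\beta)$ and $O(D^5/\beta^2)$.

Thus, for a fixed smooth cutoff $\chi$, the third derivative of $\chi((F_\beta-a)/\rho)$ is $O(\ell^4D^7/\rho^3)$.

Replace the increments of $\widetilde M$ one at a time by Gaussian vectors with covariance $\Gamma$. The first two moments agree. For both kinds of increment, the maximum norm has third moment $O(\ell^3)$. By Taylor's theorem, the expectation of the cutoff changes in total by
$$O\big(H\ell^7D^7/\rho^3\big)=O(\ell^{169}/\rho)=o(1).\qquad∎$$
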